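\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{frontmatter}

\title{A Speed Limit for Relative Payoff Sum Learning of a Dominant Action in Large Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ randomly matched agents who play a symmetric $2\times2$ game with positive payoffs and a strictly dominant action. All use the same relative payoff sum rule of Harley (1981), with no innate bias toward either action. The mean-field model of this process predicts that faster forgetting gives faster learning. We find how far this improvement can go in the stochastic process. Over all prescribed age-dependent memory factors and residuals, the shortest time until the whole population plays the dominant action is, with high probability, $(1+o(1))\log^2N/(2\kappa I)$ rounds, where $\kappa$ and $I$ are explicit functions of one payoff ratio. It is attained by a rule that, after an initial period, forgets faster with age. Rules with constant parameters need asymptotically at least twice as long. No other forgetting curve improves the order $\log^2N$, provided that newer payoffs count at least as much as older ones.
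\end{abstract}

\begin{keyword}
Adaptive learning \sep relative payoff sum \sep learning time \sep large deviations
\end{keyword}

\end{frontmatter}

\section{Introduction}

Harley (1981) proposed the relative payoff sum (RPS) rule as a way for animals to reach an evolutionarily stable strategy within a lifetime. An agent keeps a discounted sum of the payoffs earned by each action, and chooses actions with probabilities proportional to these sums. Roth \& Erev (1995) used a closely related rule to describe laboratory games. The discount rate $\mu$ is called the memory factor. Without discounting, strictly dominated actions are eliminated almost surely, see Beggs (2005).

Perepelitsa (2019) derived a transport equation for a large population of RPS learners. For games with a dominant action and zero residual stimuli, the equation predicts a learning time proportional to $1/\mu$, and simulations agree with it. This suggested that selection should favor short memory. That paper also cautions that the equation and the stochastic process may differ over long times.

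The difference comes from the few agents who happen to play the inferior action many times, forget the better one, and stop trying it. Such trapping is well known for a single learner. Norman (1968) bounded its probability in the linear learning model by means of exponential supermartingales. For the two-armed bandit algorithm, Lamberton, Pag\`es \& Tarr\`es (2004) gave conditions on the step sizes under which it does or does not occur. Lamberton \& Pag\`es (2008) obtained rates of convergence, and observed that larger steps are faster until they make the algorithm fallible. Pemantle \& Skyrms (2004) found the exact exponential order of the trapping time in one-dimensional discounted models. Related results are those of Sidorova (2018) on time-dependent urns and of Xu \& Yun (2020) on steady states under fading memory. In optimization, Sudholt \& Witt (2016) proved that random drift limits the gain from a larger constant update strength in two search heuristics. To our knowledge, the best speed of proportional reinforcement at a prescribed accuracy, over all schedules of forgetting, has not been determined.

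In this paper we determine it for a population playing a $2\times2$ game with positive payoffs and a strictly dominant action. The agents share one rule, whose parameters are non-random and treat the two actions alike. We measure the time until the proportion of agents playing the inferior action falls below $\varepsilon$, and let $L=\log(1/\varepsilon)$ tend to infinity. The case $\varepsilon=1/N$ asks that every agent play correctly.

We find that a constant memory factor is useful only up to the order $1/L$. Above an explicit multiple of $1/L$, the learning time exceeds a power of $1/\varepsilon$. If the memory factor and the residuals may vary with age in an arbitrary way, the best learning time is asymptotic to $L^2/(2\kappa I)$. Here $\kappa$ measures the rate at which errors decay, and $I$ the difficulty of becoming trapped. Constant parameters lose a factor of at least two. Finally, a lower bound of order $L^2$ holds for every forgetting curve that is monotone in recency, including power laws and sliding windows.

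The constant $I$ is an action integral of the type computed by Pemantle \& Skyrms (2004), and we use the same standard tools, exponential tilting and exponential supermartingales. The additional idea in the lower bounds is to average over the moment at which an agent starts toward the trap. This removes any need for regularity of the schedule. Section \ref{sec:model} describes the model and states the results. The proofs are in the Appendix.

\section{The Model}
\label{sec:model}

There are $N$ agents, with $N$ even. In each round $k=1,2,\dots$ they are divided into pairs uniformly at random, independently of the past. Action A earns $a$ against A and $d$ against B. Action B earns $c$ against A and $b$ against B. Throughout,
\[
a>c>0,\qquad d>b>0.
\]
An agent enters round $k$ with stimuli $S^k=(S^k_1,S^k_2)$. Given the past, it plays B with probability
\[
p_k=\frac{S^k_2}{S^k_1+S^k_2},
\]
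independently of the other agents and of the current pairing. Let $\xi_k$ be the indicator that it plays B. Let $P^k=(P^k_1,P^k_2)$ hold its payoff in the coordinate of the action played, and zero in the other. An \emph{RPS rule} is
\begin{equation}
\label{rps}
S^1=(s,s),\qquad S^{k+1}_i=(1-\mu_k)S^k_i+\mu_kr_k+P^k_i,\quad i=1,2,
\end{equation}
with $s>0$, memory factors $\mu_k\in[0,1]$ and residuals $r_k\ge0$. It is \emph{stationary} if $\mu_k=\mu$ and $r_k=r$. The stationary rules are those of Perepelitsa (2019) with equal residuals and equal initial stimuli. Our $\mu$ is the $\bar\mu$ of that paper, and its payoff scale $h$ is absorbed in the unit of stimuli. We let the pairs play simultaneously, not one at a time.

All agents use the same rule. Its parameters are non-random, but may be tuned to the game, to $N$ and to the desired accuracy.

\subsection{Learning time}

Let $Z_k$ be the number of agents who play B in round $k$. For $N\ge1/\varepsilon$ define
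\[
T=\min\{k:\ Z_k<\varepsilon N\},\qquad L=\log(1/\varepsilon).
\]
When $\varepsilon=1/N$, this is the first round in which everyone plays A. A statement holds \emph{with high probability} (w.h.p.) if, for a fixed game, its probability tends to one as $\varepsilon\to0$, uniformly in $N\ge1/\varepsilon$ and in the rules that it covers.

For $x\in[0,1]$ let $\theta(x)$ be the positive root of
\begin{equation}
\label{theta}
\int_0^1e^{\theta(1-x)t}\,dt=\frac ac\int_0^1e^{-\theta xt}\,dt .
\end{equation}
The ratio of the two integrals increases strictly from $1$ to $\infty$ as $\theta$ increases from $0$. So the root is unique, and it is continuous in $x$. Put
\[
\kappa=1-\frac ca,\qquad I=\int_0^1\theta(x)\,dx .
\]
In the theorems below $\eta\in(0,1)$ is arbitrary and fixed.

\subsection{Constant memory factor}

\begin{theorem}
\label{th:const}
There are $c_0,C_0>0$ depending on the game, and $\nu>0$ depending also on $\eta$, such that the following hold.
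\begin{itemize}
\item[(a)] The stationary rule with $0<\mu\le c_0/L$, $r=0$ and $s=1/\mu$ has $T\le C_0L/\mu$ w.h.p.
\item[(b)] Every stationary rule with $\mu\ge(1+\eta)I/L$ has $T>\varepsilon^{-\nu}$ w.h.p.
\item[(c)] Every stationary rule has $T>(1-\eta)L^2/(\kappa I)$ w.h.p.
\end{itemize}
\end{theorem}

Thus the best stationary rules learn in time of order $L^2$. No choice of residuals repairs a memory that is too short.

\subsection{Age-dependent memory factor}

The next theorem is the main result.

\begin{theorem}
\label{th:main}
\begin{itemize}
\item[(a)] Every RPS rule has $T>(1-\eta)\dfrac{L^2}{2\kappa I}$ w.h.p.
\item[(b)] There is an RPS rule with zero residuals, depending only on $a/c$, $\eta$ and $\varepsilon$, that has $T\le(1+\eta)\dfrac{L^2}{2\kappa I}$ w.h.p.
\end{itemize}
\end{theorem}

The rule in (b) keeps a long memory for $o(L^2)$ rounds and scales the stimuli down once. It then follows approximately
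\[
\mu_k=\sqrt{\frac{I}{2\kappa(n_*-k)}},\qquad n_*=\frac{L^2}{2\kappa I}.
\]
Informally, an agent tries B at age $k$ with probability about $\exp(-\kappa\sum_{j<k}\mu_j)$. It then becomes trapped with probability about $\exp(-I/\mu_k)$. The schedule keeps the product of these probabilities near $\varepsilon$ at every age.

The optimal time does not depend, to leading order, on $b$ and $d$. As $\kappa\to0$, expansion of \eqref{theta} gives $I\sim2\kappa$, so the coefficient of $L^2$ is asymptotic to $1/(4\kappa^2)$.

\subsection{Other forgetting curves}

A \emph{recency rule} replaces \eqref{rps} by
\begin{equation}
\label{recency}
S^k_i=\sigma_k+\sum_{j<k}w_{kj}P^j_i,\qquad 0\le w_{k1}\le\dots\le w_{k,k-1}=1,
\end{equation}
with non-random $w_{kj}$, $\sigma_1>0$ and $\sigma_k\ge0$. The weights for different $k$ need not be related. Every RPS rule is a recency rule.

\begin{theorem}
\label{th:recency}
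There is $c_1>0$, depending only on the game, such that every recency rule has $T>c_1L^2$ w.h.p.
\end{theorem}

The delay is not due to a lack of information. Suppose that all agents toss a fair coin for $CL$ rounds, and then adopt the action with the larger payoff sum. An agent's differences $P^k_1-P^k_2$ are then independent, with mean $(a+d-b-c)/4>0$. For large $C$, Hoeffding's inequality bounds the probability of a wrong choice by $\varepsilon^2$, so $T=O(L)$ w.h.p.

\subsection{Relation to the PDE model}

With zero residuals, the replicator approximation in Perepelitsa (2019) makes the frequency of B decay near equilibrium at the rate $\kappa\mu$ per round. This suggests $T\approx L/(\kappa\mu)$. Theorem \ref{th:const} gives an upper bound of this order for $\mu\le c_0/L$, and shows that the prediction fails for $\mu\ge(1+\eta)I/L$. These results concern small $\varepsilon$, and do not conflict with the simulations in that paper at a tolerance of $10\%$.

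Those simulations record the first time $T'$ at which a proportion at least $1-\varepsilon$ of the agents have $p_k\le\varepsilon$. Our lower bounds also hold for $T'$. Indeed, at that time the mean of $p_k$ over the population is at most $2\varepsilon$. So $Z_{T'}<L\varepsilon N$ with conditional probability at least $1-2/L$, and we may apply the theorems with $L\varepsilon$ in place of $\varepsilon$.

\section{Appendix: bounds on the learning time}

The letter $C$ denotes constants that may depend on the game and on fixed auxiliary parameters such as $\eta$. They never depend on the rule, $N$, $\varepsilon$ or the number of rounds. Put
\[
P_-=\min(1,b,c),\qquad P_+=\max(2,a,d),\qquad K=P_+/P_- .
\]

\subsection{Reduction to one agent}

Fix a recency rule and $1\le l<k\le n$. Prescribe the actions of an agent and of its opponents in rounds $1,\dots,l$, with $\xi_l=1$, and let all its later opponents play A. Let $q(n)$ be the minimum of $\Pb(\xi_k=1)$ over all such $l$, $k$ and prescribed actions.

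\begin{lemma}
\label{lem:red}
Fix $\zeta\in(0,1)$. For small $\varepsilon$, if $n\le\varepsilon^{-\zeta/8}$ and $q(n)\ge\varepsilon^{1-\zeta}$, then $\Pb(T\le n)\le12\varepsilon^{\zeta/8}$.
\end{lemma}

\begin{proof}
Let $\delta=\varepsilon^{\zeta/2}\le1/4$. Since $Z_1$ is binomial with mean $N/2$, Chebyshev's inequality gives $\Pb(Z_1\le\delta N)\le4\varepsilon$. If $Z_1>\delta N$ and $T\le n$, then for some $l<k\le n$,
\begin{equation}
\label{event}
Z_l>\delta N,\qquad Z_{l+1},\dots,Z_{k-1}\le\delta N,\qquad Z_k<\varepsilon N .
\end{equation}
Fix $l,k$ and condition on the first $l$ rounds, with $Z_l>\delta N$. Generate actions by comparing the probabilities of B with independent uniform variables, one for each agent and round. Give each agent who played B in round $l$ a copy, which uses the same uniform variables but meets only A after round $l$.

The copies are independent. Let $\mathcal D$ be the set of agents whose copies play B in round $k$. Then
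\[
\E|\mathcal D|\ge\delta Nq(n)\ge\varepsilon N/\delta\ge\max(4\varepsilon N,1/\delta),
\]
and Chebyshev's inequality gives $\Pb(|\mathcal D|<2\varepsilon N)\le4\delta$.

Now condition also on all the uniform variables. This fixes $\mathcal D$. The pairing in a round is still uniform and independent of the actions in that round. Call an agent disturbed if it meets B in some round $j\in(l,k)$ with $Z_j\le\delta N$. Each agent is disturbed with probability at most $2n\delta$. So more than half of $\mathcal D$ is disturbed with probability at most $4n\delta$.

On the event \eqref{event}, undisturbed agents act as their copies. Hence \eqref{event} is impossible when $|\mathcal D|\ge2\varepsilon N$ and at most half of $\mathcal D$ is disturbed. Its probability is therefore at most $8n\delta$. Summing over $l,k$ gives $\Pb(T\le n)\le4\varepsilon+8n^3\delta\le12\varepsilon^{\zeta/8}$.
\end{proof}

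\subsection{Lower bound for recency rules}

Divide \eqref{recency} by a number depending on $k$, so that $\sigma_k+\sum_jw_{kj}=1$, and write $X_k=\sum_jw_{kj}\xi_j$. Then $S^k_2\ge P_-(\sigma_k+X_k)$, $S^k_1\le P_+(1-X_k)$ and $S^k_1+S^k_2\le P_+$. Consequently
\begin{equation}
\label{choice}
Kp_k\ge\sigma_k+X_k,\qquad p_k\ge\frac{X_k}{X_k+K(1-X_k)}\ge X_k^K,
\end{equation}
where the last step is Bernoulli's inequality.

\begin{lemma}
\label{lem:rec}
Every recency rule satisfies $q(n)\ge e^{-C\sqrt n}$.
\end{lemma}

\begin{proof}
We may assume that the target round in the definition of $q(n)$ is $n$. Put $e_i=\Pb(\xi_i=1)$ for $i\le n$, so that $e_l=1$. We use a discrete form of Riesz's rising sun construction. For an integer $y\ge0$, let $j_y$ be the largest maximizer of
\[
j\mapsto\sum_{i\le j}(e_i-2^{-y}),\qquad 0\le j\le n .
\]
The sequence $j_y$ is nondecreasing, and $j_y\ge i$ whenever $e_i\ge n2^{-y}$. The average of $e_i$ is at least $2^{-y}$ on every interval ending at $j_y$. It is at most $2^{-y}$ on every interval starting at $j_y+1$.

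Since $w_{ki}$ is nonnegative and nondecreasing in $i$, summation by parts gives $\sum_{i\le j_y}w_{ki}(e_i-2^{-y})\ge0$ for $k>j_y$. Taking expectations in the first inequality of \eqref{choice}, we obtain
\begin{equation}
\label{old}
\sigma_k+\sum_{i\le j_y}w_{ki}\le K2^ye_k,\qquad k>\max(j_y,l).
\end{equation}

Let $n_y=j_{y+1}-j_y$. The numbers $\sum_{z\ge0}2^{-|z-y|/2}n_z$ have sum at most $6n$ over $y$. Among the first $\lceil\sqrt n\rceil$ integers $y$ with $2^y\ge4Kn$, choose one for which this number is at most $\Lambda=6\sqrt n$. Put $j=j_y\ge l$, and $v_k=2K2^ye_k$ for $j<k\le n$. Then $v_k<2Kn$, and
\[
\sum_{k>j}v_k\le2K\sum_{z\ge y}2^{y-z}n_z\le2K\Lambda,\qquad
j-j_{y-t}\le2^{t/2}\Lambda\quad(0\le t\le y).
\]

Consider the event that B is played in all rounds $j,\dots,n$. Since $e_j\ge2^{-y}$, the second inequality of \eqref{choice} gives
\begin{equation}
\label{product}
e_n\ge2^{-y}\prod_{k=j+1}^nY_k^K,\qquad Y_k=\sum_{j\le i<k}w_{ki}.
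\end{equation}
If $v_k\le1$, then \eqref{old} gives $Y_k\ge1-v_k/2\ge e^{-v_k}$.

If $v_k>1$, take $t=\lceil\log_2v_k\rceil\le y$. By \eqref{old} at level $y-t$, the rounds after $j_{y-t}$ have total weight at least $1/2$. Monotonicity of the weights gives
\[
Y_k\ge\frac12\,\frac{k-j}{k-j_{y-t}}\ge\frac12\,\frac{k-j}{k-j+2v_k\Lambda}.
\]
Therefore
\[
\log\frac1{Y_k}\le\log(4v_k)+\log\Big(1+\frac\Lambda{k-j}\Big)\le2v_k+\sqrt{\frac\Lambda{k-j}} .
\]
There are at most $2K\Lambda$ indices with $v_k>1$. Hence $\sum_{k>j}\log(1/Y_k)\le(4K+2\sqrt{2K})\Lambda$. As $y\le C\sqrt n$, the lemma follows from \eqref{product}.
\end{proof}

Theorem \ref{th:recency} follows from Lemmas \ref{lem:red} and \ref{lem:rec}, with $\zeta=1/2$, $n=\lfloor c_1L^2\rfloor$ and $c_1$ small.

\subsection{Lower bounds for RPS rules}

Introduce the coordinates
\begin{equation}
\label{coord}
z_k=\frac{S^k_1}a+\frac{S^k_2}c,\qquad x_k=\frac{S^k_2}{cz_k}.
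\end{equation}
Then $p_k=p(x_k)$, where
\[
p(x)=\frac{cx}{cx+a(1-x)},\qquad(1-\kappa)x\le p(x)\le x .
\]
Define
\[
H(x,v)=\log\big(1-p(x)+p(x)e^v\big)-vx .
\]
For $0<x<1$ this function is strictly convex in $v$. It vanishes at $v=0$ and, by \eqref{theta}, at $v=\theta(x)$, and it is negative in between. The tilted probability $u=pe^\theta/(1-p+pe^\theta)$ satisfies
\begin{equation}
\label{tilt}
u(x)-x=\partial_vH(x,\theta(x))>0,\qquad\KL\big(u(x)\,\|\,p(x)\big)=\theta(x)\big(u(x)-x\big).
\end{equation}
Here $\KL$ denotes relative entropy, and a number stands for a Bernoulli law.

\begin{lemma}
\label{lem:rps}
Fix $\eta>0$. There is $C$ such that, for $n\ge C$, every RPS rule satisfies
\begin{equation}
\label{q1}
-\log q(n)\le\sqrt{2\kappa(I+\eta)n}+C\log n,
\end{equation}
and every stationary rule satisfies, with $\lambda=-\log(1-\mu)$,
\begin{equation}
\label{q2}
-\log q(n)\le\min\Big(\kappa\lambda n,\frac{I+\eta}\lambda\Big)+C\log n .
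\end{equation}
\end{lemma}

\begin{proof}
The quantity $q(n)$ is continuous in the parameters, so we may assume $0<\mu_k<1$.

\emph{Step 1. Removal of the residuals.}
After round $l$ the agent meets only A. Thus
\[
z_{k+1}=(1-\mu_k)z_k+\mu_kr_k(1/a+1/c)+1
\]
is non-random, and
\begin{equation}
\label{chain}
x_{k+1}=(1-g_k)x_k+(g_k-\rho_k)\xi_k+\rho_k\frac a{a+c},
\end{equation}
where $1-g_k=(1-\mu_k)z_k/z_{k+1}$ and $\rho_k=g_k-1/z_{k+1}\in[0,g_k]$.

Round $l$ has the largest weight in $S^{l+1}$, so \eqref{choice} gives $x_{l+1}\ge p_{l+1}\ge1/(Kn)$. If $\rho_k>n^{-2}$, then $x_{k+1}\ge n^{-2}/2$ surely. Restart just after the last such $k$ that precedes the target round, or at round $l+1$ if there is none. Condition on the past, and renumber the rounds so that the start is $0$ and the target is $m\le n$. We now have
\[
x_0\ge\frac1{Kn^2},\qquad\rho_k\le n^{-2}\quad(0\le k<m).
\]
It suffices to bound $-\log\Pb(\xi_m=1)$.

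Put $\tau_k=-\sum_{i<k}\log(1-g_i)$. From \eqref{chain} and $1-\kappa g\ge(1-g)^\kappa$,
\[
\E x_{k+1}\ge(1-\kappa g_k-\rho_k)\E x_k\ge(1-g_k)^\kappa\Big(1-\frac a{cn^2}\Big)\E x_k .
\]
Hence, for large $n$,
\begin{equation}
\label{mean}
\Pb(\xi_k=1)\ge n^{-3}e^{-\kappa\tau_k},\qquad0\le k\le m .
\end{equation}

\emph{Step 2. A path to the trap.}
We construct a function $\ell\ge0$, depending only on the game and $\eta$. It vanishes on $(-\infty,0]$, has integral at most $I+\eta$, and obeys $\ell(t)\le Ce^{-t}$ for $t\ge1$. We show that
\begin{equation}
\label{key}
-\log\Pb(\xi_m=1)\le C\log n+\kappa\tau+\sum_{k=1}^m\ell(\tau_k-\tau)\qquad\text{for all }\tau\ge0 .
\end{equation}
For $\tau\ge\tau_m$ this follows from \eqref{mean}. Otherwise choose $j<m$ with $\tau_j\le\tau<\tau_{j+1}$. By \eqref{mean}, $\Pb(\xi_j=1)\ge n^{-3}e^{-\kappa\tau}$. Let $\Pb'$ be the law conditioned on any history through round $j$ with $\xi_j=1$.

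Put $t_j=0$, and $t_k=\tau_k-\tau$ for $k>j$. Solving \eqref{chain} and using $a/(a+c)\ge1/2$, we get
\begin{equation}
\label{compare}
x_k\ge\max\Big(\frac{\tilde x_k}2,\ \tilde x_k-\frac1n\Big),\qquad
\tilde x_k=e^{-t_k}\sum_{j\le i<k}(e^{t_{i+1}}-e^{t_i})\xi_i .
\end{equation}

Fix $0<\alpha<1/8$. Let $\chi(0)=0$ and $\chi'=U-\chi$, where $U(t)=u(\chi(t))$ while $\alpha\le\chi(t)\le1-\alpha$, and $U(t)=1$ otherwise. By \eqref{tilt}, $\chi$ is increasing and crosses $[\alpha,1-\alpha]$ during a finite interval $[t_-,t_+]$. Note that $\chi(t)=\int_0^te^{t'-t}U(t')\,dt'$.

Choose $0<\beta<\alpha/4$ with $U+\beta<1$ on $[t_-,t_+]$, and assume $n\ge1/\beta$. Choose $\Delta>0$ so that $e^{2t_+}\Delta\le\beta^3$, and so that $U$ varies by at most $\beta$ on subintervals of $[t_-,t_+]$ of length at most $\Delta$. Call a round $k\in(j,m)$ \emph{short} if $[t_k,t_{k+1}]$ is such a subinterval.

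Define a law $\Q$ by steering the agent in rounds $j+1,\dots,m$. It plays B with probability $\max(p_k,U(t_k)+\beta)$ in a short round, and with probability one in any other round. Steering is abandoned, and the original rule resumes, as soon as the martingale
\[
M_k=\sum_{j<i<k}(e^{t_{i+1}}-e^{t_i})\big(\xi_i-\Q(\xi_i=1\mid\text{past})\big)
\]
falls below $-\beta$. Until then only short rounds contribute to $M_k$, so the stopped martingale has variance at most $e^{2t_+}\Delta$. By Doob's inequality, steering is abandoned with probability at most $\beta$. In particular, $\Q(\xi_m=1)\ge1-\beta$.

While steering lasts, the probability of B in round $i$ is at least the supremum of $U$ on $[t_i,t_{i+1}]$. Thus $\tilde x_k\ge\chi(t_k)-\beta e^{-t_k}$, and $\tilde x_k=\chi(t_k)$ if $t_k<t_-$. Define
\[
\ell_0(t)=\begin{cases}
\log\big(2a/(c\chi(t))\big),&0<t<t_-,\\
\KL\big(U(t)+\beta\,\|\,p(\chi(t)-2\beta)\big),&t_-\le t\le t_+,\\
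(4a/c)\,\alpha e^{t_+-t},&t>t_+,
\end{cases}
\]
and $\ell_0(t)=0$ for $t\le0$. By \eqref{compare}, the conditional relative entropy of a steered round $k$ is bounded as follows.
\begin{itemize}
\item If $t_k<t_-$, or if the round is short, it is at most $\ell_0(t_k)$.
\item If $t_k>t_+$, then $1-x_k\le2\alpha e^{t_+-t_k}+1/n\le1/2$. It is at most $\log(1/p(x_k))\le(2a/c)(1-x_k)\le\ell_0(t_k)+C/n$.
\item There are at most $t_+/\Delta+2$ remaining rounds. For each it is at most $\log(1/p(\alpha/2))$.
\end{itemize}
Rounds without steering contribute nothing. The chain rule gives
\[
\KL(\Q\|\Pb')\le C+\sum_{k=j+1}^m\ell_0(t_k).
\]
For any event $A$ we have $\KL(\Q\|\Pb')\ge\Q(A)\log(1/\Pb'(A))-\log2$. Taking $A=\{\xi_m=1\}$ proves \eqref{key} with $\ell=\ell_0/(1-\beta)$.

It remains to bound the integral. The first and third pieces of $\ell_0$ have integrals tending to zero with $\alpha$. For fixed $\alpha$ and $\beta\to0$, \eqref{tilt} shows that the integral of the middle piece tends to
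\[
\int_{t_-}^{t_+}\theta(\chi)\chi'\,dt=\int_\alpha^{1-\alpha}\theta(x)\,dx\le I .
\]
Choosing $\alpha$ and then $\beta$ small gives $\int\ell\le I+\eta$.

\emph{Step 3. Averaging.}
Average \eqref{key} over $\tau\in[0,v]$. Whatever the positions of the points $\tau_k$,
\[
-\log\Pb(\xi_m=1)\le C\log n+\frac{\kappa v}2+\frac{n(I+\eta)}v .
\]
The choice $v=\sqrt{2n(I+\eta)/\kappa}$ gives \eqref{q1}.

\emph{Step 4. Stationary rules.}
Here $z_{k+1}=e^{-\lambda}z_k+\omega$, with $\omega=1+\mu r(1/a+1/c)$. At least one round precedes the restart, so $z_0\ge\omega/K$. We have
\[
e^{\tau_k}=e^{\lambda k}\frac{z_k}{z_0}=1+\frac\omega{\mu z_0}(e^{\lambda k}-1).
\]
The first expression gives $\tau_m\le\lambda n+\log(1+Kn)$. With \eqref{mean} this proves the first bound in \eqref{q2}.

The second expression shows that $\log(e^{\tau_k}-1)$ increases by at least $\lambda$ in each round. This quantity lies in $[\tau_k-1,\tau_k]$ when $\tau_k\ge1$. So an interval of length $v$ in $[1,\infty)$ contains at most $1+(v+1)/\lambda$ of the $\tau_k$.

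Integrate \eqref{key} over $\tau\in[1,1+v]$, with $v\ge1$. The points $\tau_k\le2+v$ contribute at most $(I+\eta)(1+(v+2)/\lambda)$. By the exponential decay of $\ell$, the others contribute at most $C(1+1/\lambda)$, with $C$ independent of $v$. Therefore
\[
-\log\Pb(\xi_m=1)\le C\log n+\kappa(1+v)+\frac{I+\eta+C/v}\lambda .
\]
Taking $v$ to be a large constant and renaming $\eta$ completes the proof.
\end{proof}

We now apply Lemma \ref{lem:rps} with a parameter much smaller than the $\eta$ of the theorems, and Lemma \ref{lem:red} with $\zeta=\eta/4$.
\begin{itemize}
\item For Theorem \ref{th:main}(a), take $n=\lfloor(1-\eta)L^2/(2\kappa I)\rfloor$ in \eqref{q1}.
\item For Theorem \ref{th:const}(c), take $n=\lfloor(1-\eta)L^2/(\kappa I)\rfloor$, and bound the minimum in \eqref{q2} by the geometric mean.
\item For Theorem \ref{th:const}(b), take $n=\lfloor\varepsilon^{-\nu}\rfloor$ with $\nu$ small, and use $\lambda\ge\mu$ in the second bound of \eqref{q2}.
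\end{itemize}
In each case $-\log q(n)\le(1-\eta/4)L$ and $n\le\varepsilon^{-\zeta/8}$ for small $\varepsilon$, as required.

\subsection{Learning with long memory}

We return to the full population and set $r_k=0$. Given gains $0<\gamma_0\le\gamma_1\le\dots\le1/2$, define an RPS rule by
\[
s=1/\gamma_0,\qquad1-\mu_k=(1-\gamma_k)\gamma_{k-1}/\gamma_k .
\]
Constant gains give the rule of Theorem \ref{th:const}(a). From now on $S^k$ denotes the stimuli multiplied by $\gamma_{k-1}$. This does not change $p_k$, and
\begin{equation}
\label{gain}
S^1=(1,1),\qquad S^{k+1}=(1-\gamma_k)S^k+\gamma_kP^k .
\end{equation}
In particular $|S^k|=S^k_1+S^k_2\in[P_-,P_+]$. Fix an agent, and let $\mathcal E_k$ be the event that its $p_j\le3/4$ for all $j<k$.

\begin{lemma}
\label{lem:slow}
There are $\beta_0,c_2\in(0,1)$, depending only on the game, such that if $\gamma_0=\dots=\gamma_{k-1}=\gamma$, then
\begin{gather}
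\E\exp\Big(\frac{\beta_0}\gamma p_k\mathbf 1_{\mathcal E_k}\Big)\le\exp\Big(\frac{\beta_0}{2\gamma}e^{-c_2\gamma(k-1)}\Big),\label{mgf}\\
\Pb(\mathcal E_k^c)\le ke^{-\beta_0/(4\gamma)},\qquad\E p_k\le e^{-c_2\gamma(k-1)}+ke^{-\beta_0/(4\gamma)}.\label{slow}
\end{gather}
\end{lemma}

\begin{proof}
If the agent earns $P$ in round $j<k$, then
\[
R:=\frac{p_{j+1}-p_j}\gamma=\psi(P)(\xi_j-p_j),\qquad\psi(P)=\frac P{(1-\gamma)|S^j|+\gamma P}.
\]
On $[P_-,P_+]$ we have $\psi\le K$ and $\psi'\ge P_-/(2P_+^2)$. Set
\[
c_2=\min(a-c,d-b)\frac{P_-}{16P_+^2},\qquad\beta_0=\frac{4c_2}{K^2}.
\]
Conditionally on the past and on the opponent's action,
\[
\E R\le-8c_2p_j(1-p_j),\qquad\E R^2\le K^2p_j(1-p_j).
\]
Recall that $e^v\le1+v+v^2$ for $|v|\le1$. For $0<\beta\le\beta_0$ and $p_j\le3/4$, the conditional mean of $e^{\beta R}$ is therefore at most $e^{-c_2\beta p_j}$. With $\hat p_j=p_j\mathbf 1_{\mathcal E_j}$, it follows that
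\[
\E e^{\beta\hat p_{j+1}/\gamma}\le\E e^{\beta(1-c_2\gamma)\hat p_j/\gamma}.
\]
Iterating down to $\hat p_1=1/2$ proves \eqref{mgf}. Markov's inequality gives $\Pb(\hat p_j>3/4)\le e^{-\beta_0/(4\gamma)}$, and summing over $j<k$ proves the first part of \eqref{slow}. The second follows from the first and from Jensen's inequality in \eqref{mgf}.
\end{proof}

To prove Theorem \ref{th:const}(a), take $c_0=\beta_0/16$ and $k=1+\lceil2L/(c_2\mu)\rceil$. The function $\mu^{-1}e^{-\beta_0/(8\mu)}$ is bounded, so \eqref{slow} gives $\E p_k\le CL\varepsilon^2$. Hence $\Pb(Z_k\ge\varepsilon N)\le CL\varepsilon\to0$.

\subsection{The optimal schedule}

It remains to prove Theorem \ref{th:main}(b). Fix $0<\kappa'<\kappa$, $0<J<I$ and $\eta>0$, and let $L$ be large. Put $k_0=\lceil L^{7/4}\rceil$ and $k_1=2k_0$. Use the gains $\gamma_k=L^{-3/2}$ for $k<k_1$, and
\[
(J/\gamma_k)^2=(1+2\eta)^2L^2-2\kappa'J(k-k_1),\qquad k_1\le k\le n .
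\]
Here $n$ is the first index at which the right side is at most $\eta^2L^2$. Afterwards keep the gain constant. For $k_1\le k\le n$ the gains are of order $1/L$, and for $k_1\le k<n$,
\begin{equation}
\label{increment}
\kappa'\gamma_k\le\frac J{\gamma_k}-\frac J{\gamma_{k+1}}\le\kappa'\gamma_{k+1}.
\end{equation}
The definition of $n$ and the sum of \eqref{increment} give
\begin{equation}
\label{total}
n\le\frac{(1+2\eta)^2L^2}{2\kappa'J},\qquad\kappa'\sum_{k_1\le k<n}\gamma_k\ge(1+\eta)L-1 .
\end{equation}
Since $\kappa'$, $J$ and $\eta$ are arbitrary, it suffices to show that $Z_n<\varepsilon N$ w.h.p.

\emph{Step 1. A test function.}
We have $H(x,v)\le p(x)(e^v-1)-vx$, and $p(x)/x\to1-\kappa$ as $x\to0$. So we can choose positive $\theta_0<\min\theta$, $\alpha$ and $\delta$, small enough that
\begin{equation}
\label{nearzero}
H(x,\omega\theta_0)\le-\kappa'\theta_0x\qquad\text{for }0\le x\le\alpha,\ |\omega-1|\le\delta .
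\end{equation}
After decreasing $\alpha$, there is a smooth function $V$ on $[0,1]$ with
\[
V(0)=0,\qquad\theta_0\le V'<\theta,\qquad V(1-2\alpha)\ge J,
\]
and with $V'=\theta_0$ on $[0,2\alpha]\cup[1-2\alpha,1]$. Decrease $\delta$ so that $(1+\delta)V'<\theta$ on $[0,1]$.

Define $x_k,z_k$ by \eqref{coord} from the rescaled stimuli \eqref{gain}. For $k_1\le k\le n$ put
\[
F_k=e^{V(x_k)/\gamma_k}-1 .
\]
For large $L$ we have $F_k\ge\theta_0x_k/\gamma_k\ge x_k\ge p_k$. Let $\bar p_k$ be the population average of $p_k$. We claim that, for $k_1\le k<n$ and $|z_k-1|\le\delta/2$,
\begin{equation}
\label{drift}
\E[F_{k+1}\mid\text{past}]\le\big(e^{-\kappa'\gamma_k}+C\bar p_k\big)F_k .
\end{equation}

Write $x=x_k$ and $\gamma=\gamma_k$. The opponent's action is conditionally independent of $\xi_k$. First condition on its being A. Then
\[
x_{k+1}=x+\gamma\omega(\xi_k-x),\qquad\omega=\frac1{(1-\gamma)z_k+\gamma},\qquad|\omega-1|\le\delta .
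\]
In particular $|x_{k+1}-x|\le\alpha$. There are three cases. In the first two we use only $\gamma_{k+1}\ge\gamma$.
\begin{itemize}
\item If $x\le\alpha$, then $V$ is linear along the step. By \eqref{nearzero} and convexity of the exponential,
\[
\E F_{k+1}\le e^{(1-\kappa'\gamma)\theta_0x/\gamma}-1\le(1-\kappa'\gamma)F_k .
\]
\item If $\alpha<x<1-\alpha$, then $H(x,\omega V'(x))$ is bounded above by a negative constant, by compactness. Taylor's formula gives, for large $L$,
\[
\E F_{k+1}+1\le e^{H(x,\omega V'(x))+C\gamma}(F_k+1)\le e^{-\kappa'\gamma}(F_k+1).
\]
\item If $x\ge1-\alpha$, then $V$ is linear along the step and $V(x_{k+1})\ge J$. By \eqref{increment}, $V(x_{k+1})/\gamma_{k+1}\le V(x_{k+1})/\gamma-\kappa'\gamma$. Since $H(x,\omega\theta_0)\le0$, again $\E F_{k+1}+1\le e^{-\kappa'\gamma}(F_k+1)$.
\end{itemize}
In all three cases $\E F_{k+1}\le e^{-\kappa'\gamma}F_k$.

The opponent plays B with conditional probability at most $2\bar p_k$. In that event, $F_{k+1}\le F_k$ if $\xi_k=0$. If $\xi_k=1$, which has probability $p_k\le x$, then $x_{k+1}\le x+C\gamma$ and $F_{k+1}\le C(F_k+1)$. So the mean of $F_{k+1}$ against B is at most $F_k+Cx(F_k+1)\le CF_k$. This proves \eqref{drift}.

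\emph{Step 2. Control of the opponents.}
For $k\ge k_0$, let $\Omega_k$ be the event that $\bar p_j\le L^{-3}$ for all $k_0\le j<k$. For $k_1\le k\le n$ put
\[
G_k=\Omega_k\cap\mathcal E_{k_1}\cap\{|z_j-1|\le\delta/2\text{ for }k_1\le j<k\}.
\]
We claim that $\Pb(\Omega_k\setminus G_k)\le2\varepsilon^2$. By \eqref{slow}, $\Pb(\mathcal E_{k_1}^c)\le\varepsilon^2$. Let $m=\lceil3L/\log L\rceil$. The probability that $\Omega_k$ holds and the agent meets B at least $m$ times in rounds $k_0,\dots,k-1$ is at most
\[
n^m(2L^{-3})^m\le(C/L)^m\le\varepsilon^2 .
\]
Against A we have $z_{j+1}-1=(1-\gamma_j)(z_j-1)$. Against B there is an additional term of size at most $C\gamma_j$. With fewer than $m$ such meetings, therefore,
\[
|z_j-1|\le Ce^{-L^{1/4}}+Cm/L\le\delta/2,\qquad k_1\le j<k .
\]
The claim follows.

\emph{Step 3. Conclusion.}
Since $V(x_{k_1})/\gamma_{k_1}\le CLp_{k_1}\le\beta_0L^{3/2}p_{k_1}$, estimate \eqref{mgf} gives
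\[
\E[F_{k_1};G_{k_1}]\le\exp\big(\beta_0L^{3/2}e^{-c_2L^{1/4}}\big)-1\le L^{-6}.
\]
The event $G_{k+1}\subset G_k$ is determined before round $k$, and on it \eqref{drift} applies with $\bar p_k\le L^{-3}$. We iterate \eqref{drift}, noting that $nL^{-3}\to0$. Using $p_k\le F_k$, Step 2 and the symmetry between agents, we obtain
\begin{equation}
\label{final}
\E[\bar p_k;\Omega_k]\le CL^{-6}\exp\Big(-\kappa'\sum_{k_1\le j<k}\gamma_j\Big)+2\varepsilon^2,\qquad k_1\le k\le n .
\end{equation}
For $k_0\le k<k_1$, estimate \eqref{slow} gives $\E\bar p_k\le L^{-6}$. Hence
\[
\Pb(\Omega_n^c)\le\sum_{k_0\le k<n}L^3\,\E[\bar p_k;\Omega_k]\le C/L .
\]
Finally, \eqref{total} and \eqref{final} give $\E[Z_n;\Omega_n]=N\,\E[\bar p_n;\Omega_n]\le CN\varepsilon^{1+\eta}+2N\varepsilon^2$. By Markov's inequality,
\[
\Pb(Z_n\ge\varepsilon N)\le C/L+C\varepsilon^\eta+2\varepsilon\longrightarrow0 .
\]
This proves Theorem \ref{th:main}(b). \qed

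\end{document}
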